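# The Critical Temperature of the Multinomial Random Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

The multinomial random forest (MRF) gives each split a probability within a constant factor of the one it has in a purely random tree. Purely random trees converge at a suboptimal rate, because some of their cells are long and thin. We ask whether a bounded preference for good splits can repair this, and how strong it must be. For smooth, coordinatewise monotone class probabilities on $[0,1]^D$, we find an explicit critical value $B^*$ of the feature parameter $B_1$. Up to factors $n^{o(1)}$, the MRF matches a cubic histogram at every polynomial leaf size if and only if $B_1\ge B^*$. It then attains the Lipschitz minimax rate $n^{-2/(D+2)}$. The critical odds of the best feature against the worst lie between $4/3$ and $(2D-1)/(D-1)$, so odds of three to one suffice in every dimension. The results hold for the algorithm run on empirical impurities.

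## 1 Introduction

The accuracy of a tree depends on the shape of its cells. At a given leaf size the variance is essentially fixed, while the squared bias is governed by the mean squared diameter of a leaf. If split features are chosen uniformly, this mean is dominated by cells that were rarely cut in one direction, and the rate suffers by a power of the sample size [2, 3]. The usual remedies are strong: they select a side in proportion to its length [5], or always select a least-split side [6].

The MRF of Li et al. [1] intervenes much less. It rescales the impurity decreases to $[0,1]$ before applying a softmax. However elongated a cell becomes, its best feature is only $e^{B_1/2}$ times as likely as its worst. Li et al. use this boundedness to prove consistency. Their argument applies equally at $B_1=0$, so it does not show what the preference gains.

Can a bounded preference recover the optimal rate? We show that it can, starting from an explicit positive value of $B_1$. Odds of three to one are always enough, although the best feature is then selected with probability at most $3/(D+2)$.

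We make three contributions. **1)** We bound the risk of the MRF from both sides by explicit powers of $n$, for all fixed $B_1$ and $B_2$. **2)** We determine the critical value of $B_1$ in every dimension and for every $B_2$. **3)** We show that along a side too short for its signal to be detected, nearly all split values are asymptotically uniform. This lets us treat the empirical algorithm without trimming or balance constraints.

## 2 Related Work

### 2.1 Rates for Randomized Trees

Arlot and Genuer [2] and Klusowski [3] quantified the bias of trees whose split features are drawn independently. Bettinger et al. [4] related optimal rates to the shape regularity of the cells. Mondrian trees [5] and split-balancing forests [6] attain minimax rates by building shape control into the split rule.

For greedy splits, Chi et al. [7] obtained polynomial rates, and Xu et al. [8] obtained spatially adaptive rates under structural assumptions. The closest work is that of Mei et al. [9], who show in a population model with midpoint splits that CART stabilizes the allocation of splits among informative features. Softmax splitting has also been used for boosting [10] and inference [11]. To our knowledge, no earlier work identifies how much preference is necessary and sufficient for the optimal exponent.

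### 2.2 Balancing by Biased Choice

Exponent equations like our (2) arise for partial match queries in random $k$-d trees [12], where always cutting the longest side restores the optimal exponent [13]. The logarithmic side lengths of an MRF cell resemble the Atlas model, in which only the last particle receives an extra push [14]. Exponential potentials are a standard tool for weakly biased allocation [15].

We use concentration over all boxes in the manner of Wager and Walther [16]. Our treatment of noise rests on the divergence of the maximal standardized partial sum, studied by Darling and Erdős [17].

## 3 Multinomial Random Forests

### 3.1 Training Set Partition

Let $X$ be uniform on $[0,1]^D$ with $D\ge2$, let $Y\in\{0,1\}$, and put $\eta(x)=\Pr(Y=1\mid X=x)$.

**Assumption.** The function $\eta$ is $C^1$ on $[0,1]^D$ and takes values in $(0,1)$. None of its partial derivatives vanishes anywhere.

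Logistic and probit models with nonzero coefficients are examples. For each tree, the $2n$ i.i.d. observations are divided at random into $n$ *structure points* and $n$ *estimation points*.

### 3.2 Tree Construction

As in Algorithm 1 of [1], a node is split if it holds more than $k$ estimation points. We also require two structure points, and take as candidates the midpoints between consecutive structure points along each feature.

Let $I_j$ be the largest Gini decrease along feature $j$, computed from the structure points. A hat denotes min–max normalization of a vector to $[0,1]$, with constant vectors sent to zero. A split is drawn in two steps.

- Feature $j$ is selected with probability proportional to $\exp(B_1\hat I_j/2)$.
- The Gini decreases of its candidates are normalized among themselves. A candidate with normalized decrease $\hat I$ is selected with probability proportional to $\exp(B_2\hat I/2)$.

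The inverse temperatures $B_1,B_2\ge0$ are fixed, and $k=\lceil n^a\rceil$ for a fixed $a\in(0,1)$. Put
$$\lambda=e^{B_1/2},\qquad p=\frac{\lambda}{\lambda+D-1}.$$
No feature is ever selected with probability greater than $p$.

### 3.3 Prediction

A tree estimates $\eta(x)$ by the mean estimation label in the leaf of $x$, or by $1/2$ if there is none. Let $\hat\eta$ average a fixed number $t$ of trees, and let
$$\mathcal R_n=\mathbb E\big(\hat\eta(X)-\eta(X)\big)^2 .$$
Since we study the class probabilities, the label parameter $B_3$ of [1] plays no role.

## 4 Convergence Rate and Critical Temperature Theorems

All proofs are given in the Appendix.

### 4.1 Preliminaries

Write $\Lambda=\log n$. Constants $c,C>0$ do not depend on $n$, which is always taken large. A box $A$ has volume $|A|$, side lengths $\ell_j$ and longest side $\ell_{\max}$. Its signal-to-noise ratio along feature $j$ is $\rho_j=n|A|\ell_j^2$.

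Let $A_0\supset\dots\supset A_\tau$ be the path of an independent test point $X$ in one tree. Given the data, this path is a Markov chain: it draws a split, then enters each child with probability proportional to its volume. We write $U$ for the ratio of the new volume to the old one in a step. If the relative position $u\in(0,1)$ of the cut has law $\nu$, then
$$\mathbb EU^q=\int\big(u^{1+q}+(1-u)^{1+q}\big)\,d\nu(u).$$

**Definition 1.** We denote this moment by

- $m_{A,j}(q)$, when $\nu$ is the MRF's cut law at node $A$ along feature $j$;
- $m(q)$, when $\nu$ has density $g(u)\propto e^{2B_2u(1-u)}$;
- $m_0(q)=2/(2+q)$, when $\nu$ is uniform.

Each of these moments decreases in $q$, equals $2$ at $q=-1$, and is at least $1/4$ at $q=2$. Since $g$ is symmetric and nondecreasing on $[0,1/2]$, Chebyshev's integral inequality gives
$$m_0\le m\ \text{ on }[-1,0],\qquad m_0\ge m\ \text{ on }[0,\infty).\tag{1}$$

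**Definition 2.** Let $\gamma_1,\gamma_2\in(0,2)$ solve
$$p\,m(2-\gamma_1)+(1-p)\,m(-\gamma_1)=1,\qquad p\,m(2-\gamma_2)+(1-p)\,m_0(-\gamma_2)=1.\tag{2}$$
Put $\gamma=\min(\gamma_1,2/D)$ and $\bar\gamma=\min(\gamma_2,2/D)$.

Both left-hand sides increase continuously from below $1$ to infinity, so the roots exist and are unique.

Finally, let $\mathcal E$ be the event that, in both samples and for every box $R$, the number of points in $R$ and the number with each label are within $C(\sqrt{n|R|\Lambda}+\Lambda)$ of their expectations. Bernstein's inequality on the grid of mesh $1/n$, followed by bracketing, gives $\Pr(\mathcal E)\ge1-n^{-3}$ for a suitable $C$.

### 4.2 Outline of the Proof

The argument has three steps. We **(1)** identify the two multinomial distributions along the path, **(2)** show that a single long side is the hardest shape to correct, and **(3)** combine all shapes into one supermartingale.

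**Lemma 1.** *On $\mathcal E$, at every internal node with $\max_j\rho_j\ge\Lambda^2$,*
$$\hat I_j\le \frac{I_j}{\max_iI_i}\le C\left(\frac{\ell_j^2}{\ell_{\max}^2}+\frac1\Lambda\right)\quad\text{for all }j.$$

Given $\sigma\in(0,1)$ and $\varepsilon>0$, call a step that cuts $A$ along $j$ *regular* if one of the following holds:

- $\rho_j\ge\Lambda^2$, and $|m_{A,j}-m|\le\varepsilon$ on $[-\sigma,2]$;
- $\rho_j\le1$, and $|m_{A,j}-m_0|\le\varepsilon$ on $[-\sigma,2]$.

**Lemma 2.** *There is $T=O(\Lambda)$ such that, for all fixed $\sigma\in(0,1)$ and $\varepsilon,\theta>0$, the following event $\mathcal G$ has probability at least $1-n^{-2}$: $\mathcal E$ holds, $\tau\le T$, and at most $\theta\Lambda$ steps are irregular.*

For step (2), consider a cell with $r$ long sides and $D-r$ much shorter ones. By Lemma 1 the short sides have softmax weight close to $1$. The long sides have total weight at least $\lambda+r-1$. Multiply the squared geometric mean of the long sides by $|A|^{-\sigma}$. Up to small errors, the mean growth factor of this quantity is at most
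$$\Gamma_r(\sigma)=\frac{(\lambda+r-1)\,m(2/r-\sigma)+(D-r)\,m(-\sigma)}{\lambda+D-1}.$$
We compare these factors through $L(q)=(1-m(q))/q$, extended continuously at $0$, and $\kappa=1/L$.

**Lemma 3.** *If $x<y<z$, $x\ge-1$, $y\ge0$ and $z\ge1$, then*
$$\frac{\kappa(y)-\kappa(x)}{y-x}\le\frac{\kappa(z)-\kappa(x)}{z-x}.$$
*Moreover, $(x+2)L(x)\le(z+2)L(z)$ whenever $-1\le x\le1\le z\le2$.*

**Lemma 4.** *If $0<\sigma<2/D$ and $\Gamma_1(\sigma)<1$, then $\Gamma_r(\sigma)<1$ for all $r=1,\dots,D$.*

### 4.3 Main Results

**Theorem 1.** *For all fixed $B_1,B_2\ge0$ and $a\in(0,1)$,*
$$n^{-o(1)}\left[(k/n)^{\bar\gamma}+1/k\right]\ \le\ \mathcal R_n\ \le\ n^{o(1)}\left[(k/n)^{\gamma}+1/k\right].$$
*If $a>2/3$, or $B_2=0$, or $\gamma=2/D$, the lower bound also holds with $\gamma$ in place of $\bar\gamma$.*

A histogram of cubes of volume $k/n$ has risk of order $(k/n)^{2/D}+1/k$. The minimum over $k$ is of order $n^{-2/(D+2)}$, the minimax rate for Lipschitz functions [18].

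**Theorem 2.** *Define*
$$B^*=2\log\frac{(D-1)\big(m(-2/D)-1\big)}{1-m(2-2/D)},\qquad B_*=2\log\frac1{1-m(2-2/D)}.$$

1. *We have $\mathcal R_n=n^{o(1)}[(k/n)^{2/D}+1/k]$ for every $a\in(0,1)$ if and only if $B_1\ge B^*$. In that case $a=2/(D+2)$ gives $\mathcal R_n=n^{-2/(D+2)+o(1)}$.*
2. *If $B_1<B_*$, there is $c>0$ such that $\mathcal R_n\ge n^{-2/(D+2)+c}$ eventually, for every $a$.*
3. *We have $B_*=B^*$ if $D=2$ or $B_2=0$. In all cases,*
$$2\log\frac43\ \le\ B_*\ \le\ B^*\ \le\ 2\log\frac{2D-1}{D-1}\ \le\ 2\log3.$$

## 5 The Effect of Hyper-parameters

When $B_2=0$, equation (2) is quadratic and $\gamma_1=2-2\sqrt{1-p}$. At the best $a$, the risk is $n^{-\gamma/(1+\gamma)+o(1)}$. Table 1 evaluates this exponent.

**Table 1.** The critical value and the risk exponent for $B_2=0$.

| $D$ | $B^*$ | $B_1=0$ | $B_1=1$ | $B_1\ge B^*$ |
|---|---|---|---|---|
| 2 | 2.20 | 0.369 | 0.435 | 0.500 |
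| 3 | 1.83 | 0.268 | 0.342 | 0.400 |
| 10 | 1.49 | 0.093 | 0.139 | 0.167 |

In the plane, $e^{-B^*/2}=2\int u(1-u)g(u)\,du$. The critical odds therefore fall from $3$ towards $2$ as $B_2$ grows.

The default setting $B_1=B_2=10$ of [1] is supercritical in every dimension. The privacy calibration of [1] requires $B_1\le\epsilon/(dt)$ at depth $d$, so it permits $B_1\ge B_*$ only when $\epsilon\ge2dt\log(4/3)$.

## 6 Conclusion

A bounded preference for the best feature gives the MRF the rate of a cubic histogram, and the required strength is explicit and bounded in the dimension.

One case remains unresolved. If $D\ge3$, $B_2>0$ and $B_*\le B_1<B^*$, the MRF is polynomially worse than the histogram at large leaf sizes. We have not determined whether it is also worse at its best leaf size.

Our results concern a fixed number of trees, and the $n^{o(1)}$ factors depend on $D$ and $\eta$.

# Appendix

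## A Omitted Proofs

We use two published results.

**Talagrand's inequality** [19]. Let $W=\sup_f|\sum_{i\le n}(f(\xi_i)-\mathbb Ef)|$, where the $\xi_i$ are i.i.d. and $f$ ranges over a separable class with $|f|\le b$ and $n\mathbb Ef^2\le v$. Then $W\le C(\mathbb EW+\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$, for an absolute constant $C$.

**Laguerre's rule of signs** [20]. Suppose a continuous function $\phi\not\equiv0$ changes sign at most $s$ times on $(0,1)$. Then $q\mapsto\int_0^1u^q\phi(u)\,du$ has at most $s$ zeros, counted with multiplicity, in any open interval of absolute convergence.

### A.1 The Proof of Lemma 1

For a box $R$, let $N(R)$ be its number of structure points, $\bar Y_R$ their mean label, and $\bar\eta_R$ the average of $\eta$ over $R$. On $\mathcal E$ the following hold.

- Internal nodes have volume at least $k/(2n)$. Leaves have at most $k$ estimation points and volume at most $2k/n$.
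- The empirical distribution of the relative positions of the candidates tends to the uniform law, uniformly over internal nodes and features.
- Separating the cases $n|R|\le C\Lambda$ and $n|R|>C\Lambda$ gives
$$\big|\sqrt{N(R)}-\sqrt{n|R|}\big|\le C\sqrt\Lambda,\qquad|\bar Y_R-\bar\eta_R|^2\le\frac{C\Lambda}{\max(N(R),n|R|)}.\tag{3}$$
The same bounds hold for the estimation sample, with empty means set to $1/2$.

A candidate with children $A^-,A^+$ has Gini decrease $2Z^2/N(A)$, where
$$Z=\sqrt{N(A^-)N(A^+)/N(A)}\ \big|\bar Y_{A^-}-\bar Y_{A^+}\big|.$$
Let $F(x_j)$ be the average of $\eta$ over the cross-section of $A$ at $x_j$. Its derivative has constant sign, satisfies $c\le|F'|\le C$, and has a modulus of continuity independent of $A$. The centers of the children are $\ell_j/2$ apart. So for a cut at relative position $u$,
$$|\bar\eta_{A^-}-\bar\eta_{A^+}|=f(u)\,\ell_j/2,\qquad\min|F'|\le f(u)\le\max|F'|.$$
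For $x,y>0$, the map $(x,y)\mapsto xy/\sqrt{x^2+y^2}$ is at most $\min(x,y)$ and is 1-Lipschitz in each variable. Hence (3) gives, uniformly over candidates,
$$Z=\tfrac12f(u)\sqrt{\rho_j\,u(1-u)}+O(\sqrt\Lambda).\tag{4}$$
Thus $Z^2\le C(\rho_j+\Lambda)$ along feature $j$, while a nearly central cut of the longest side has $Z^2\ge c\max_i\rho_i$. This proves the second inequality. The first holds for every nonnegative, nonzero vector. ∎

### A.2 The Proof of Lemma 2

**Step 1: depth and thin cuts.** Given the feature, each candidate has probability within a factor $e^{B_2/2}$ of uniform. On $\mathcal E$, every step therefore has $U\le3/4$ with conditional probability at least $c$. Internal nodes have volume at least $1/n$, so a binomial tail bound gives an integer $T=O(\Lambda)$ with $\Pr(\mathcal E,\tau>T)\le n^{-3}$.

Call a step *thin* if $U>1-\delta$. This has conditional probability at most $C\delta$. The probability of more than $\theta\Lambda/2$ thin steps among the first $T$ is at most $2^T(C\delta)^{\theta\Lambda/2}$. Fix $\delta$ so small that this is at most $n^{-3}$. It remains to count the irregular steps that are not thin.

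**Step 2: cuts with $\rho_j>1$.** Suppose $\rho_j\ge\Lambda^2$ and $\ell_j\le\ell_0$. By (4), the normalized decreases differ from $4u(1-u)$ by an amount that is uniformly small when $\ell_0$ is small and $n$ is large. The cut law is then weakly close to $g$. The functions $u^{1+q}+(1-u)^{1+q}$, for $q\in[-\sigma,2]$, are bounded and equicontinuous. So the step is regular for a suitable fixed $\ell_0$.

Only $O(1)$ non-thin steps cut a side longer than $\ell_0$. Only $O(\log\Lambda)$ have $1<\rho_j<\Lambda^2$, since each non-thin step multiplies every $\rho_j$ by at most $1-\delta$.

**Step 3: a criterion for cuts with $\rho_j\le1$.** Let $N_y(R)$ count the structure points in $R$ with label $y$, and put
$$\omega(A)=(n|A|)^{-1/2}\sup_{R\subseteq A,\ y}|N_y(R)-\mathbb EN_y(R)|,$$
where $R$ ranges over boxes. Let $Z_j^*(A)$ be the largest $Z$ along feature $j$.

If $\rho_j\le1$ and $\omega(A)\le K$, every candidate with $u\in[\zeta,1-\zeta]$ has $Z\le C(1+K/\zeta)$. If also $Z_j^*(A)\ge K'$, its normalized decrease is at most $C(1+K/\zeta)^2/K'^2$. The remaining candidates have total probability $O(\zeta)$. Choose $\zeta$ small, and then $K'$ large in terms of $K$. The cut law is then weakly close to uniform, and the step is regular.

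Define the *level* of a node as $\lfloor\log_2(1/|A|)\rfloor$. At most $2/\delta$ non-thin steps start at any one level. Put $\theta'=\theta\delta/10$. It suffices to prove the following two statements about the internal nodes of the path, on $\mathcal E\cap\{\tau\le T\}$ and outside an event of probability $O(n^{-3})$.

- (a) For some fixed $K$, at most $\theta'\Lambda$ levels contain a node with $\omega>K$.
- (b) For each fixed $K'$, at most $\theta'\Lambda$ levels contain a node with $\min_jZ_j^*<K'$.

Indeed, the number of irregular steps is then at most $\theta\Lambda/2+O(\log\Lambda)+4\theta'\Lambda/\delta\le\theta\Lambda$.

**Step 4: proof of (a).** We claim that, with probability at least $1-n^{-3}$, every chain of boxes $A^1\supset\dots\supset A^s$ with $|A^{i+1}|\le|A^i|/2$ and $|A^s|\ge1/n$ satisfies
$$\sum_i\omega(A^i)\le C\Lambda.\tag{5}$$
Applying (5) separately to even and odd levels bounds the number of levels in (a) by $2C\Lambda/K$, which proves (a).

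To prove the claim, cover each side $[x,x+\ell]$ by $[h2^{-l},(h+2)2^{-l}]$, where $2^{-l-1}<\ell\le2^{-l}$ and $h=\lfloor2^lx\rfloor$. This gives boxes $Q^i\supseteq A^i$ with $|Q^i|\le4^D|A^i|$, so $\omega(A^i)\le2^D\omega(Q^i)$.

At most $n^C$ sequences $(Q^i)$ arise. To see this, note that $s\le1+\log_2n$. In each coordinate the exponents $l$ form a nondecreasing sequence bounded by $\log_2n$, for which there are $O(n^2)$ choices. An increase of $l$ by $\Delta$ leaves at most $3\cdot2^\Delta$ choices for the next $h$.

For a fixed sequence, $W=\sum_i\omega(Q^i)$ is the supremum of the centered empirical process over the functions
$$f=\sum_i\pm\frac{\mathbf 1\{X\in R_i,\ Y=y_i\}}{\sqrt{n|Q^i|}},\qquad R_i\subseteq Q^i .$$
The volumes decay geometrically, so $|f|\le C$ and
$$n\mathbb Ef^2\le\sum_{i,i'}\frac{\min(|Q^i|,|Q^{i'}|)}{\sqrt{|Q^i||Q^{i'}|}}\le Cs.$$
Boxes form a VC class. Symmetrization and the entropy bound, applied to the points in $Q^i$, give $\mathbb E\omega(Q^i)\le C\,\mathbb E\sqrt{N(Q^i)/(n|Q^i|)}\le C$. Talagrand's inequality with $x=C\Lambda$ and a union bound now give (5).

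**Step 5: proof of (b).** If (b) fails, then for some feature $j$ the path contains $s\ge c\Lambda$ internal nodes $A^1\supset\dots\supset A^s$ with $|A^{i+1}|\le|A^i|/4$ and $Z_j^*(A^i)<K'$. They are found by restricting to one residue class of levels modulo 3.

Condition on the feature vectors of both samples, assuming they satisfy the count bounds in $\mathcal E$. The set of possible paths is now fixed. For any labels, a path of length at most $T$ has probability at most $e^{T(B_1+B_2)/2}\le n^C$ times its probability under $B_1=B_2=0$. The latter probability does not depend on the labels. Each path offers at most $D2^T\le n^C$ choices of a feature and a subchain. It therefore suffices to fix a feature and a chain, and to show that the probability over the labels of
$$\mathcal E\cap\{Z_j^*(A^i)<K'\text{ for all }i\}\tag{6}$$
is uniformly smaller than every negative power of $n$.

Put $A^{s+1}=\emptyset$. From $A^i$ to $A^{i+1}$, either the $j$-th side or the cross-section shrinks by at least half. In both cases $A^i$ has an end in direction $j$ at which every slab of relative width at most $1/4$ has at most half of its volume in $A^{i+1}$. At that end, take the slabs $R_{i,h}$ of relative width $4^{-h}\Lambda^{-2}$, for $1\le h\le M=\lfloor\log\Lambda\rfloor$. Each holds at least $n^{a-o(1)}$ structure points.

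The points of such a slab $R$ form one side of a candidate split, and that split has $Z\ge\sqrt{N(R)}\,|\bar Y_R-\bar Y_{A^i}|$. By (3), $\sqrt{N(R)}\,|\bar Y_{A^i}-\bar\eta_{A^i}|\le C\Lambda^{-1/2}$. So (6) implies
$$\sqrt{N(R_{i,h})}\ \big|\bar Y_{R_{i,h}}-\bar\eta_{A^i}\big|\le K'+1\quad\text{for all }i,h.\tag{7}$$

Reveal the labels slab by slab, with $i$ decreasing and, for each $i$, with $h$ decreasing. When $R_{i,h}$ is reached, all revealed points lie in $A^{i+1}$ or in the next thinner slab. These sets cover at most three quarters of its volume, so at least a fifth of its labels are new. The new labels are independent, with variances bounded below. By the Berry–Esseen theorem, the corresponding inequality in (7) has conditional probability at most $1-c'$, where $c'=c'(K')>0$.

Hence (6) has probability at most $(1-c')^{sM}\le n^{-c\log\Lambda}$. ∎

### A.3 The Proof of Lemma 3

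If $B_2=0$, then $\kappa(q)=q+2$ and both claims are equalities. Assume $B_2>0$. Let $\Delta(x,y,z)$ be the second divided difference of $\kappa$. The first claim says that $\Delta(x,y,z)\ge0$.

**One triple.** Put $\mu=\int u(1-u)g(u)\,du$ and $\mathrm{Ent}(u)=-u\log u-(1-u)\log(1-u)$. Direct calculation gives
$$L(-1)=1,\qquad L(0)=\int\mathrm{Ent}\cdot g,\qquad L(1)=2\mu,\qquad L(2)=\tfrac32\mu.$$
The symmetric function $\psi(u)=\mathrm{Ent}(u)-\frac94u(1-u)-\frac18$ has integral zero. It is concave on $[0,1/3]$ and convex on $[1/3,2/3]$. Also $\psi(0)<0$ and $\psi(1/2)=\log2-11/16>0$. By convexity and symmetry, $\psi$ is positive on $[1/3,1/2]$. By concavity, it changes sign exactly once on $[0,1/2]$, from negative to positive.

Since $g$ increases on $[0,1/2]$, it follows that $\int\psi g\ge0$. Therefore
$$L(0)\ge\frac18+\frac98L(1)\ge\frac{2L(1)}{1+L(1)},$$
where the last inequality is equivalent to $(3L(1)-1)^2\ge0$. This says that $2\kappa(0)\le\kappa(-1)+\kappa(1)$, that is, $\Delta(-1,0,1)\ge0$.

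**Intersections with a line.** Let $G(u)=\int_0^u2vg(v)\,dv$. For $q>-2$,
$$m(q)=\int_0^1u^qG'(u)\,du,\qquad L(q)=\int_0^1u^{q-1}G(u)\,du .$$
In particular $\kappa$ is positive and strictly increasing. For a line $\alpha q+\beta$ with $\alpha>0$, set
$$\Phi(q)=(\alpha q+\beta)L(q)-1=\alpha-1+\int_0^1u^{q-1}w(u)\,du,\qquad w=\beta G-\alpha uG'.$$
Then $w(0)=0$ and
$$w'(u)=2ug(u)\big[\beta-2\alpha-2\alpha B_2u(1-2u)\big].\tag{8}$$
The bracket is a strictly convex quadratic, so $w$ has at most two zeros in $(0,1)$ by Rolle's theorem. If $w$ changes sign twice, both roots of the bracket lie in $(0,1)$, and the signs of $w$ are $+,-,+$. By Laguerre's rule,
$$\Phi'(q)=\int_0^1u^{q-1}w(u)\log u\,du$$
has at most two zeros, counted with multiplicity.

**Moving the triple.** Suppose $\Delta(x,y,z)=0$, and take the line through the three points of the graph of $\kappa$. Its slope is positive, and $\Phi$ vanishes at $x,y,z$. So $\Phi'$ has exactly two zeros, both simple, one in $(x,y)$ and one in $(y,z)$. Hence $w$ has signs $+,-,+$, which makes $\Phi'$ negative for large $q$. The signs of $\Phi'$ at $x,y,z$ are thus $-,+,-$.

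The function $e(q)=\kappa(q)-\alpha q-\beta=-\kappa(q)\Phi(q)$ therefore has derivatives of signs $+,-,+$ at these points. It follows that
$$\partial_x\Delta=\frac{e'(x)}{(x-y)(x-z)}>0,$$
and likewise $\partial_y\Delta>0$ and $\partial_z\Delta>0$.

Now move along the segment from $(-1,0,1)$ to any other triple allowed in the lemma. The coordinates stay strictly ordered and none decreases. The function $\Delta$ starts nonnegative and has positive derivative wherever it vanishes. So it stays nonnegative.

**The second claim.** Take $\alpha=1$ and $\beta=2$. The bracket in (8) now has one root in $(0,1)$, so $\Phi'$ has at most one zero. Since $\mu>1/6$,
$$\Phi(1)=\Phi(2)=6\mu-1>0=\Phi(-1).$$
Hence $\Phi$ increases up to a point of $(1,2)$ and then decreases. This gives $\Phi(x)\le\Phi(1)\le\Phi(z)$. ∎

### A.4 The Proof of Lemma 4

Put $q_r=2/r-\sigma>0$. The inequality $\Gamma_r(\sigma)<1$ reads
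$$(\lambda+r-1)\,q_rL(q_r)>(D-r)\,\sigma L(-\sigma).$$
Since $(D-r)\sigma=rq_r-(2-D\sigma)$ and $r=2/(q_r+\sigma)$, it is equivalent to
$$(\lambda-1)\,\kappa(-\sigma)>2\,\frac{\kappa(q_r)-\kappa(-\sigma)}{q_r+\sigma}-\frac{2-D\sigma}{1-m(q_r)}.$$
By Lemma 3 at the triple $(-\sigma,q_r,q_1)$, the first term on the right is largest at $r=1$. The subtracted term is smallest at $r=1$, because $2-D\sigma>0$ and $m$ decreases. So the inequality for $r=1$ implies all the others. ∎

### A.5 The Proof of Theorem 1

**Step 1: reduction to the diameter.** Given the data, the trees are i.i.d. The risk of the forest therefore lies between $1/t$ times the risk of one tree and that risk itself, and we may take $t=1$. Then
$$\mathcal R_n=\mathbb E\big(\eta(X)-\bar\eta_{A_\tau}\big)^2+\mathbb E\big(\hat\eta(X)-\bar\eta_{A_\tau}\big)^2 .$$
The variance of $\eta$ on a box lies between $c\ell_{\max}^2$ and $C\ell_{\max}^2$. For the lower bound, condition on all coordinates except the longest. So the first term is of order $\mathbb E\ell_{\max}^2(A_\tau)$.

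Every step has conditional mean $\mathbb EU^{-1}=2$, and on $\mathcal E$ the parent of a leaf has volume at least $k/(2n)$. Summing over the possible last steps gives
$$\mathbb E\big[|A_\tau|^{-1};\ \mathcal E,\ \tau\le T\big]\le4Tn/k.\tag{9}$$
By (3) and (9), the second term of the risk is at most $C\Lambda^2/k$.

By (9) and Markov's inequality, $|A_\tau|\ge k/(n\Lambda^2)$ with probability tending to one. On $\mathcal E$, such a leaf holds between $1$ and $k$ estimation points. Their labels were not used to build the tree, so the second term is at least $c/k$. Since $\ell_{\max}^2\ge|A|^{2/D}$, we also obtain
$$\mathbb E\ell_{\max}^2(A_\tau)\ge n^{-o(1)}(k/n)^{2/D}.\tag{10}$$

In the next two steps, $J_s$ denotes the number of irregular steps among the first $s$. One-step expectations are conditional on the past of the path and on data in $\mathcal E$.

**Step 2: the upper bound.** Fix $\sigma\in(0,\gamma)$ and $\theta>0$. By Lemma 4 there is $b>0$ with $\Gamma_r(\sigma)\le1-3b$ for all $r$. Define regularity with $\varepsilon=b$.

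For a nonempty set $S$ of features, let $\ell_S$ be the geometric mean of its side lengths. For a large constant $H$, put
$$V_S(A)=H^{|S|}\,\ell_S^2\,|A|^{-\sigma},\qquad V=\sum_{S\ne\emptyset}V_S .$$
Let $\tau'$ be the first time at which the path reaches a leaf or a node with $\max_j\rho_j<\Lambda^2$. We show that $8^{-J_s}V(A_s)$, stopped at $\tau'$, is a supermartingale.

A cut along $j$ multiplies $V_S$ by $U^{2/|S|-\sigma}$ if $j\in S$, and by $U^{-\sigma}$ otherwise. In either case the mean factor is at most $2$. Call $S$ *major* at the current node if $V_S>H^{-1/2}V$. The other sets contribute at most $2^{D+1}H^{-1/2}V$ in expectation after the step.

Let $S$ be major, with $|S|=r$. We record two consequences.

- For $i\notin S$, the bound $V_{S\cup\{i\}}\le V$ gives $H(\ell_i/\ell_S)^{2/(r+1)}<H^{1/2}$. Hence $\ell_i^2\le\ell_{\max}^2/H$.
- Comparison with the singleton of the longest side gives $\ell_S^2\ge H^{-D}\ell_{\max}^2$. So each $j\in S$ has $\ell_j\ge c(H)\ell_{\max}$, and therefore $\rho_j>1$ before time $\tau'$.

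Suppose $r<D$. By the first consequence and Lemma 1, every $i\notin S$ has
$$\hat I_i\le I_i/\max_jI_j\le\xi:=C(H^{-1}+\Lambda^{-1})<1.$$
The score vector is thus not constant, so the total softmax weight is at least $\lambda+D-1$. The probability of cutting outside $S$ is at most
$$\frac{(D-r)\,e^{B_1\xi/2}}{\lambda+D-1}.$$
This bound is trivially true for $r=D$ as well.

Now include the discount $1/8$ for irregular steps. Given the selected feature $j$, the mean factor for $V_S$ is at most $m(2/r-\sigma)+b$ if $j\in S$, and at most $m(-\sigma)+b$ otherwise. For regular steps this follows from the second consequence and (1). For irregular steps the discounted mean is at most $2/8\le m(2)$.

For large $H$ and $n$, the mean factor of a major term is therefore at most $\Gamma_r(\sigma)+2b\le1-b$. Requiring also $2^{D+1}H^{-1/2}\le b$ proves the supermartingale property.

If $A_{\tau'}$ is a leaf, then $\ell_{\max}^2\le(2k/n)^\sigma V$ there. Otherwise $\ell_{\max}^2\le2\Lambda^2/k$ there, and the sides only shrink afterwards. On $\mathcal G$ we have $8^{J_{\tau'}}\le n^{3\theta}$. Since $V(A_0)\le(1+H)^D$ and $\tau\le n$, optional stopping gives
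$$\mathbb E\ell_{\max}^2(A_\tau)\le Cn^{3\theta}(k/n)^\sigma+2\Lambda^2/k+n^{-2}.$$
Letting $\theta\downarrow0$ and $\sigma\uparrow\gamma$ proves the upper bound.

**Step 3: the lower bound.** By (10), we may assume $\gamma_2<2/D$. Fix $\sigma\in(\gamma_2,2/D)$, so that $\sigma<1$ and
$$p\,m(2-\sigma)+(1-p)\,m_0(-\sigma)=1+2b\quad\text{for some }b>0.$$
Define regularity with $\varepsilon=b$, and fix $u_0<1/2$ with $8u_0^{1-\sigma}\le b$. Consider
$$W_s=8^{J_s}\,\ell_1(A_s)^2\,|A_s|^{-\sigma}\ \mathbf 1\{\text{each of the first $s$ steps has }U\ge u_0\}.$$

Without the indicator, the mean factor is at least $m(2-\sigma)-b$ when feature 1 is cut, and at least $m_0(-\sigma)-b$ otherwise. For regular steps this follows from (1). For irregular steps the mean factor is at least $8/4=2$, which exceeds both bounds. The indicator lowers the mean factor by at most $8u_0^{1-\sigma}\le b$.

Feature 1 has probability at most $p$, and $m(2-\sigma)<m_0(-\sigma)$. Hence $W_s$ is a submartingale with $W_0=1$.

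Stop it at the leaf, or when $J_s$ first exceeds $\theta\Lambda$. If the stopped value is nonzero, the current node has volume at least $u_0k/(2n)$. On $\mathcal G$, that node is the leaf. Optional stopping gives
$$\Pr(\mathcal E)\le8n^{3\theta}\left(\frac{2n}{u_0k}\right)^{\sigma}\left(\mathbb E\ell_1^2(A_\tau)+n^{-2}\right).$$
For small $\theta$, the contribution of the term $n^{-2}$ tends to zero. Letting $\theta\downarrow0$ and $\sigma\downarrow\gamma_2$ proves the lower bound.

Finally, suppose $a>2/3$. Every internal node then has $\rho_j\ge n|A|^3\ge k^3/(8n^2)\ge\Lambda^2$ for all $j$, so the second kind of regular step never occurs. The same argument applies with $m$ and $\gamma_1$ in place of $m_0$ and $\gamma_2$. If $B_2=0$, then $m=m_0$ and $\bar\gamma=\gamma$. If $\gamma=2/D$, the bound is (10). ∎

### A.6 The Proof of Theorem 2

**Part 1.** We have $\gamma=2/D$ exactly when $\Gamma_1(2/D)\le1$, which rearranges to $B_1\ge B^*$. Theorem 1 then gives the stated risk for every $a$. If $B_1<B^*$ and $a>2/3$, it gives $\mathcal R_n=n^{o(1)}(k/n)^\gamma$ with $\gamma<2/D\le1$. This is polynomially larger than both $(k/n)^{2/D}$ and $1/k$.

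**Part 2.** Since $(D-1)(m_0(-2/D)-1)=1$, the condition $B_1<B_*$ is equivalent to $\bar\gamma<2/D$. For every $k$,
$$(k/n)^{\bar\gamma}+1/k\ge n^{-\bar\gamma/(1+\bar\gamma)}.$$
As $\bar\gamma/(1+\bar\gamma)<2/(D+2)$, the claim follows from Theorem 1.

**Part 3.** The bound $m(2-2/D)\ge1/4$ gives $B_*\ge2\log(4/3)$. By (1), $(D-1)(m(-2/D)-1)\ge1$, with equality if $B_2=0$ or $D=2$. This gives $B_*\le B^*$ and the equality cases. Finally, the second claim of Lemma 3 gives
$$e^{B^*/2}=\frac{L(-2/D)}{L(2-2/D)}\le\frac{4-2/D}{2-2/D}=\frac{2D-1}{D-1}\le3.\qquad∎$$
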